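# NEARLY SHARP BOUNDS ON THE LOCAL CONVERGENCE ORDER OF DC METHODS THAT ONLY LINEARIZE THE CONCAVE PART

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast a method can minimize $f+\lambda\|\cdot\|_1-g_2$ if it may use $f$ freely but sees the convex function $g_2$ only through linearizations of its terms. Near a minimizer satisfying strict complementarity and second-order sufficiency, the answer depends on the largest number $d$ of nonzero variables coupled by one term of $g_2$. Let $\tau(m,\nu)$ be the root $t>1$ of $t^m(t-1)=\nu$. For $\nu$-Hölder Hessians, we give a Newton-type method with one linearization per iteration and local R-order $\tau(d,\nu)$. Conversely, after an arbitrarily small random perturbation of $g_2$ with the same smoothness, every deterministic or randomized method almost surely has order at most $\tau(\max\{d-1,1\},\nu)$ per linearization. For a real analytic perturbation, the limit is $\tau(d-1,2)$ if $d\ge2$, and $1+\sqrt2$ if $d=1$. The last value is attained. Thus in both classes the best order is determined exactly for $d=1$ and equals $1+(\log d-\log\log d+O(1))/d$ for large $d$.

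**Key words:** *nonconvex composite optimization, DC algorithm, Newton-type method, order of convergence, oracle lower bound*

**Mathematics Subject Classification:** *90C26, 90C53, 65Y20*

## 1 Introduction

We are concerned with the difference of convex (DC) regularized problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g_1(x)-g_2(x),\qquad g_1(x)=\lambda\|x\|_1,\quad g_2(x)=\sum_{B\in\mathcal B}g_{2,B}(x_B).\tag{1.1}$$

Here $f$ is twice continuously differentiable, $\lambda>0$, $\mathcal B$ is a known partition of the coordinates, and each $g_{2,B}$ is real-valued and convex. A single block allows an arbitrary convex $g_2$. Blocks of size one give separable regularizers such as SCAD, MCP, capped $\ell_1$ and the log-sum penalty.

Proximal DC Newton-type methods combine a quadratic model of $f$ with a linear model of $g_2$ [8, 10]. Building on [9], Zhu, Wu and Li [20] proposed an inexact regularized method of this kind (IRP). They left its rate open, suggested that linearizing $g_2$ probably limits it to linear convergence, and raised the problem of improving the rate. We ask how much improvement is possible without a richer source of information about $g_2$.

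Rate results in DC programming mostly concern particular algorithms. Global rates of the DC algorithm are studied in [1, 6], and its local linear factor in [13]. Li et al. [7] obtain quadratic convergence within each convex relaxation stage. Necoara [11] uses higher derivatives, and An [2] studies secant acceleration. These results do not limit what another method could do with the same linearizations.

The closest work comes from the theory of nonlinear equations. The secant method [18] in $d$ variables has order $\tau(d,1)$ if its points stay uniformly in general position [15, Chapter 11]. Safeguards and efficiency comparisons appear in [3, 5]. Tamir [16] studied the orders of interpolation methods for univariate minimization.

On the side of lower bounds, Brent, Winograd and Wolfe [4] bounded the order of scalar root-finding with unlimited memory. Novak, Ritter and Woźniakowski [14] proved a doubly logarithmic average-case bound for scalar equations. Woźniakowski [19] treated maximal orders of stationary iterations for operator equations. The classical linear lower bounds for strongly convex minimization [12] use either a large dimension or functions with only a Lipschitz gradient. We know of no earlier bound for smooth problems of fixed dimension that covers unrestricted methods and forces the order to tend to one as the dimension grows.

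We obtain three results. All concern a regular point in the sense of Definition 2.1 and assume exact arithmetic.

(1) For $\nu$-Hölder Hessians, Algorithm 1 has local order $\tau(d,\nu)$, with no general-position assumption (Theorem 2.4). For $d=1$ and analytic $g_2$, a variant has order $1+\sqrt2$ (Theorem 2.5). These methods adapt classical interpolation ideas.

(2) Our main results are the lower bounds. Any problem with a regular point admits arbitrarily small random perturbations of $g_2$ on which, almost surely, no given method exceeds order $\tau(\max\{d-1,1\},\nu)$ (Theorem 3.4). With analytic perturbations the limit is $1+\sqrt2$ for $d=1$ and $\tau(d-1,2)$ for $d\ge2$ (Theorem 3.5). The distributions do not depend on the method.

(3) In the Hölder class, the asymptotic number of linearizations used by Algorithm 1 is optimal for $d=1$ and within a factor $d/(d-1)$ of optimal for $d\ge2$ (Corollary 3.6). For $d\ge3$, one linearization per iteration cannot guarantee quadratic convergence, even for analytic $f$ and $g_2$.

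Section 2 sets up the model and analyzes the algorithms. Section 3 proves the lower bounds, and Section 4 describes what remains open.

## 2 The Algorithm and Its Convergence Order

We first specify the solutions and methods under study. Write $h=f-g_2$. For an index set $S$, let $\mathbb R^S$ be the subspace of vectors supported in $S$.

**Definition 2.1.** A point $x^*\ne0$ with support $S$ is *regular* if $g_2$ is twice continuously differentiable near $x^*$ and

$$\nabla_Sh(x^*)+\lambda\,\mathrm{sign}(x_S^*)=0,\qquad |\nabla_ih(x^*)|<\lambda\quad(i\notin S),\qquad \nabla^2_{SS}h(x^*)\succ0.$$

Its *coupling dimension* is $d=\max_{B\in\mathcal B}|S\cap B|$.

**Definition 2.2.** A *call* at $y$ returns the value and a subgradient of each $g_{2,B}$ at $y_B$. A *method* makes calls at $y_0,y_1,\dots$ and reports approximations $x_0,x_1,\dots$. Both $x_k$ and $y_k$ are Borel functions of the first $k$ answers and an independent random seed. The method converges to $x^*$ with *R-order at least $t>1$* if

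$$\|x_k-x^*\|\le\exp(-ct^k)$$

for some $c>0$ and all large $k$.

A method may know $f$ and $g_1$ completely, store all answers, and solve arbitrary subproblems at no cost. Each new point at which $g_2$ is evaluated, including a line search trial, counts as a call. Finitely many extra calls do not change the order.

Define the proximal residual by

$$\mathcal G(x)=x-\mathrm{Prox}_{g_1}(x-\nabla h(x)).$$

The following local algorithm recovers the curvature of $g_2$ from past linearizations.

---

**Algorithm 1** Shifted secant Newton-type method for (1.1)

**Initialization:** Choose $x^{\rm in}$ and $\nu\in(0,1]$. Compute $\eta=\|\mathcal G(x^{\rm in})\|$, and stop if $\eta=0$. Set

$$x_0=x^{\rm in}-\mathcal G(x^{\rm in}),\quad S=\mathrm{supp}(x_0),\quad d=\max_B|S\cap B|,\quad \Lambda=\log(1/\eta),$$

$$r_k=\eta\Lambda^{d+1-k}\quad(0\le k\le d),\qquad r_{k+1}=\Lambda r_kr_{k-d}^{\nu}\quad(k\ge d).\tag{2.1}$$

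**for** $k=0,1,\dots$

1. Let $e_k\in\mathbb R^S$ have one entry equal to $1$ in each nonempty $S\cap B$, at a position that advances cyclically with $k$, and zeros elsewhere. Make a call at $y_k=x_k+r_ke_k$ to obtain $\xi_k=\nabla g_2(y_k)$.
2. If $k<d$, set $x_{k+1}=x_k$ and start the next iteration.
3. For each nonempty $I=S\cap B$, determine the matrix $D_I$ from
$$D_I(y_{k-j}-y_k)_I=(\xi_{k-j}-\xi_k)_I,\qquad j=1,\dots,|I|.$$
Let $D_k$ be block diagonal with these blocks, and set $H_k=\nabla^2_{SS}f(y_k)-(D_k+D_k^T)/2$.
4. Find $x_{k+1}\in\mathbb R^S$ such that
$$\big\|H_k(x_{k+1}-y_k)_S+(\nabla f(y_k)-\xi_k+\lambda\,\mathrm{sign}(x_0))_S\big\|\le r_kr_{k-d}^{\nu}.$$

---

**Remark 2.3.** The shift $r_ke_k$ is chosen to dominate the error of $x_k$. This keeps the secant directions independent without a second call per iteration.

**Theorem 2.4.** *Let $x^*$ be regular with coupling dimension $d$. Suppose that $\nabla^2f$ and $\nabla^2g_2$ are $\nu$-Hölder continuous near $x^*$. For every $x^{\rm in}$ sufficiently close to $x^*$, Algorithm 1 is well defined and either stops at $x^*$ or converges to it with R-order at least $\tau(d,\nu)$.*

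*Proof.* Near $x^*$, the soft-thresholding formula and Definition 2.1 give

$$\mathcal G_i(x)=\nabla_ih(x)+\lambda\,\mathrm{sign}(x_i^*)\quad(x_i^*\ne0),\qquad \mathcal G_i(x)=x_i\quad(x_i^*=0).$$

The Jacobian of $\mathcal G$ at $x^*$ is nonsingular. Hence $x^{\rm in}$ and $x_0$ lie within $O(\eta)$ of $x^*$, and $x_0$ has the support and signs of $x^*$. All constants below are independent of $k$ and $\eta$.

For small $\eta>0$, the number $\Lambda$ is large and $\Lambda^2r_0^\nu\le1$. By induction, (2.1) gives $r_{k+1}\le r_k/\Lambda$. We claim that

$$\|x_k-x^*\|\le r_k/\sqrt\Lambda\qquad(k\ge0).\tag{2.2}$$

For $k\le d$, this follows from $\|x_k-x^*\|=O(\eta)$ and $r_k\ge\eta\Lambda$.

Suppose that (2.2) holds up to some $k\ge d$. Then $\|y_j-x^*\|=O(r_j)$ for $j\le k$, and

$$(y_{k-j}-y_k)/r_{k-j}=e_{k-j}+O(\Lambda^{-1/2})\qquad(1\le j\le d).$$

On each $I=S\cap B$, the first $|I|$ of these vectors form a matrix close to a permutation matrix. Its inverse has norm at most $2$, so $D_I$ is well defined. Block separability and Hölder continuity give

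$$(\xi_{k-j}-\xi_k)_I=\nabla^2_{II}g_2(x^*)(y_{k-j}-y_k)_I+O(r_{k-j}^{1+\nu}).$$

With $H^*=\nabla^2_{SS}h(x^*)$, it follows that $\|H_k-H^*\|=O(r_{k-d}^\nu)$. In particular, $H_k^{-1}$ exists and is uniformly bounded. Moreover,

$$(\nabla f(y_k)-\xi_k+\lambda\,\mathrm{sign}(x_0))_S=H^*(y_k-x^*)_S+O(r_k^{1+\nu}).$$

Step 4 therefore yields

$$\|x_{k+1}-x^*\|=O(r_kr_{k-d}^\nu)=O(r_{k+1}/\Lambda),$$

which proves (2.2) for small $\eta$.

The numbers $b_k=-\log(\Lambda^{1/\nu}r_k)$ are positive and satisfy $b_{k+1}=b_k+\nu b_{k-d}$ for $k\ge d$. Thus $b_k\ge c\,\tau(d,\nu)^k$ for some $c>0$, and (2.2) gives the result. □

When $d=1$, function values allow a higher order. On $\mathbb R^S$ we then have

$$g_2(x)=\text{const}+\sum_{i\in S}\gamma_i(x_i),$$

and a call returns the value and derivative of each $\gamma_i$. Keep $r_0,r_1$ and Steps 1 and 2, but for $k\ge1$ set

$$r_{k+1}=r_k\prod_{j<k}(\Lambda r_j)^2.$$

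Let $\pi_{i,k}$ be the Hermite interpolant of $\gamma_i$ with double nodes $y_{0,i},\dots,y_{k,i}$. Replace Steps 3 and 4 by

$$x_{k+1}=\operatorname*{argmin}_{x\in U}\Big\{f(x)+g_1(x)-\sum_{i\in S}\pi_{i,k}(x_i)\Big\},\qquad U=\{x\in\mathbb R^S:\|x-x_0\|\le r_0\}.\tag{2.3}$$

**Theorem 2.5.** *Let $x^*$ be regular with $d=1$, and let the restriction of $g_2$ to $\mathbb R^S$ be real analytic near $x^*$. From every sufficiently close initial point, this variant either stops at $x^*$ or converges to it with R-order at least $1+\sqrt2$.*

*Proof.* For small $\eta$, we again have $r_{k+1}\le r_k/\Lambda$, and (2.2) holds for $k=0,1$. Also $x^*\in U$, and $g_1$ is linear on $U$.

Assume (2.2) up to $k\ge1$. Then $y_{j,i}-x_i^*=r_j(1+O(\Lambda^{-1/2}))$, so the nodes are distinct. Put $\Omega(s)=\prod_{j\le k}(s-y_{j,i})$. Hermite's remainder formula on a fixed small circle about $x_i^*$ reads

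$$\gamma_i(s)-\pi_{i,k}(s)=\frac{\Omega(s)^2}{2\pi\mathrm i}\oint\frac{\gamma_i(z)}{(z-s)\Omega(z)^2}\,dz.$$

For $|s-x_i^*|\le2r_0$, the integral and its first two derivatives are bounded by $C^k$, with $C$ independent of $k$ and $\eta$. Differentiating and enlarging $C$ gives

$$|(\gamma_i-\pi_{i,k})''(s)|\le(Cr_0^2)^k,\qquad |(\gamma_i-\pi_{i,k})'(x_i^*)|\le C^kr_k\prod_{j<k}r_j^2.$$

The first bound makes the objective in (2.3) strongly convex on $U$, uniformly in $k$. The second bounds its gradient at $x^*$. After enlarging $C$ again, we obtain

$$\|x_{k+1}-x^*\|\le(C/\Lambda^2)^kr_{k+1}\le r_{k+1}/\sqrt\Lambda.$$

This proves (2.2). Finally, the positive numbers $b_k=-\log(\Lambda r_k)$ satisfy $b_{k+2}=2b_{k+1}+b_k$ for $k\ge1$. Hence $b_k\ge c(1+\sqrt2)^k$ for some $c>0$. □

## 3 Lower Bounds for All Methods

Fix any problem (1.1) with a regular point $\bar x$. Let $S$ be its support, and choose $I=S\cap B$ with $|I|=d$. We use the coordinates $u=(x-\bar x)_I\in\mathbb R^d$.

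Given $\varepsilon>0$, call $Z\in C^2(\mathbb R^d)$ *admissible* if $|Z|$, $\|\nabla Z\|$ and $\|\nabla^2Z\|$ are everywhere at most $\varepsilon$. Define

$$g_2^Z(x)=g_2(x)+\frac\varepsilon2\|u\|^2-Z(u),\qquad F^Z=f+g_1-g_2^Z.\tag{3.1}$$

The function $g_2^Z$ is convex and has the same blocks as $g_2$. Where $g_2$ is nonsmooth, the oracle uses a fixed Borel selection of $\partial g_2$ and adds the gradient of the perturbation.

A method may know everything except the realization of $Z$. Its call at $y_k$ is then equivalent to observing $Z(p_k)$ and $\nabla Z(p_k)$, where $p_k=(y_k-\bar x)_I$. We prepare the two lower bounds with three lemmas.

**Lemma 3.1.** *There is $\kappa\ge1$ such that, for all sufficiently small $\varepsilon$, each admissible $Z$ gives a regular point $x^Z$ of $F^Z$ with support $S$ and $\|x^Z-\bar x\|\le\kappa\varepsilon\le1$. Write $u^Z=(x^Z-\bar x)_I$. For admissible $Z,Z'$, one has*

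$$u^{Z'}-u^Z=-M\,\nabla(Z'-Z)(u^{Z'})\tag{3.2}$$

*for some symmetric matrix $M$ with spectrum in $[1/\kappa,\kappa]$.*

*Proof.* Choose a closed ball about $\bar x$ in $\mathbb R^S$ on which the signs are constant and the Hessian of $F|_{\mathbb R^S}$ has spectrum in $[2/\kappa,\kappa]$. If $\varepsilon\le1/(2\kappa)$, the corresponding Hessian of $F^Z$ has spectrum in $[1/\kappa,\kappa]$. The restricted gradient of $F^Z$ at $\bar x$ has norm at most $\varepsilon$. Its minimizer $x^Z$ on the ball is therefore within $\kappa\varepsilon$ of $\bar x$. For small $\varepsilon$, this point is interior and the strict inequalities of Definition 2.1 persist.

Let $J:\mathbb R^S\to\mathbb R^I$ be the coordinate projection. Subtracting the two stationarity equations gives

$$\bar H(x^{Z'}-x^Z)+J^T\nabla(Z'-Z)(u^{Z'})=0,$$

where $\bar H$ is an average of restricted Hessians of $F^Z$. Take $M=J\bar H^{-1}J^T$. □

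Fix such an $\varepsilon$ and write $u^*=u^Z$. The main idea is to bound the distance from $u^*$ to a hyperplane through the last $d$ query points. Choose, measurably in $p_0,\dots,p_k$, an affine function

$$\ell_k(u)=w_k^T(u-p_k),\qquad\|w_k\|=1,$$

such that

$$\ell_k(p_i)=0\qquad\text{for }\max\{0,k-d+1\}\le i\le k.\tag{3.3}$$

Then $\|y_k-x^Z\|\ge|\ell_k(u^*)|$, and $\ell_k$ is determined before the call at $y_k$ is answered.

The next lemma shows that a perturbation invisible to earlier calls makes a small value of $\ell_k(u^*)$ unlikely. It uses the standard conditioning of Gaussian measures on adaptive linear information [17].

**Lemma 3.2.** *Let $Z=Z_0+\sum_{i=1}^N\zeta_i\phi_i$ be admissible for every $\zeta\in[-1,1]^N$, where $Z_0$ and the $\phi_i$ are fixed. Let $\zeta$ be uniform on this cube, and fix a deterministic method. Suppose that $v\in\mathbb R^N$ is a Borel function of $p_0,\dots,p_k$ such that $\psi=\sum_iv_i\phi_i$ and $\nabla\psi$ vanish at $p_0,\dots,p_{k-1}$.*

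*For $b,\delta>0$, let $E$ be an event on which $v\ne0$, $|\ell_k(u^*)|<\delta$, and*

$$\nabla\psi(u^*)=\beta(w_k+w'),\qquad|\beta|\ge b\|v\|,\qquad\|w'\|\le\frac1{2\kappa^2}\tag{3.4}$$

*for some $\beta,w'$. Then $\mathbb P(E)\le2\kappa\,3^N\delta/b$.*

*Proof.* Regard $E$ as a subset of the cube, and first give $\zeta$ the standard Gaussian law on $\mathbb R^N$. Each scalar answer is an affine function of $\zeta$ chosen from the earlier answers. Conditioning successively shows that, given the first $k$ answers, $\zeta$ is a fixed vector plus a standard Gaussian vector in the common kernel of the observed linear parts. This kernel contains $v$.

Suppose that $\zeta$ and $\zeta+sv/\|v\|$ both belong to $E$. They give the same first $k$ answers, and hence the same $\ell_k$ and $v$. By (3.2), and by (3.4) at the second point,

$$2\delta>\frac{|s|\,|\beta|}{\|v\|}\,|w_k^TM(w_k+w')|\ge\frac{|s|b}{2\kappa}.$$

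Thus $E$ meets each such line in a set of diameter at most $4\kappa\delta/b$. The standard normal density is below $1/2$, so the Gaussian probability of $E$ is at most $2\kappa\delta/b$. On the cube, the uniform density is at most $(\pi e/2)^{N/2}\le3^N$ times the Gaussian density. □

Now take numbers $c_i\ge0$ and $t>1$ with $c_1=1$ and $\sum_{i\ge1}c_it^{-i}=1$. For $A\ge1$, set $\delta_k=1$ for $k<0$ and

$$\delta_k=e^{-A(k+1)^{d+1}}\prod_{i\ge1}\delta_{k-i}^{c_i}\qquad(k\ge0).\tag{3.5}$$

In particular, $\delta_k/\delta_{k-1}\le e^{-A(k+1)^{d+1}}$. Define the event of first failure by

$$E_k=\{|\ell_k(u^*)|<\delta_k,\quad|\ell_i(u^*)|\ge\delta_i\ \text{ for }0\le i<k\}.$$

Below, $C$ denotes constants independent of $k$, $A$ and the method.

**Lemma 3.3.** *One has $\log(1/\delta_k)\le CAt^k$. Suppose further that a random admissible $Z$ satisfies*

$$\mathbb P(E_k)\le A^2e^{(C-A)(k+1)^{d+1}}\tag{3.6}$$

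*for all deterministic methods, all $k$ and all large $A$. Then, for every method, there is almost surely a finite $K$ such that*

$$\|x_k-x^Z\|\ge\exp(-Kt^k)\qquad\text{for all }k\ge0.\tag{3.7}$$

*Proof.* By (3.5), the number $t^{-k}\log(1/\delta_k)$ is a convex combination of its predecessors plus $A(k+1)^{d+1}t^{-k}$. These last terms have sum at most $CA$, which proves the first assertion.

For the second, condition on the seed. Let $E_k'$ be the event $E_k$ for the method obtained by replacing the query $y_k$ with the report $x_k$. If no $E_k$ occurs, then $|\ell_k(u^*)|\ge\delta_k$ for every $k$. If no $E_k'$ occurs either, then

$$\|x_k-x^Z\|\ge\delta_k\ge\exp(-CAt^k)\qquad\text{for every }k.$$

By (3.6), the probability of $\bigcup_k(E_k\cup E_k')$ tends to zero as $A\to\infty$. □

Inequality (3.7) excludes every R-order larger than $t$.

### 3.1 Concave parts with a Hölder continuous Hessian

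**Theorem 3.4.** *Let $\bar x$ be regular with coupling dimension $d$, let $\nu\in(0,1]$, and put $m=\max\{d-1,1\}$. For every sufficiently small $\varepsilon$, there is a random admissible $Z$, whose Hessian is $\nu$-Hölder with constant at most $\varepsilon$, such that every method almost surely satisfies (3.7) with $t=\tau(m,\nu)$.*

*Proof.* We first construct $Z$. Choose a smooth function $\chi$ that equals $1$ for $\|u\|\le2\sqrt d$ and vanishes for $\|u\|\ge3\sqrt d$. For $j\ge1$ and $\mu\in\mathbb Z^d$, let $P_{j,\mu}$ be a polynomial of degree at most two. Take all coefficients independent and uniform on $[-1,1]$. Set $Z=\sum_{j\ge1}Z_j$, where

$$Z_j(u)=\varepsilon_1j^{-2}2^{-j(2+\nu)}\sum_{\mu\in\mathbb Z^d}\chi(2^ju-\mu)P_{j,\mu}(2^ju-\mu).$$

The supports in each layer have bounded overlap. Thus derivatives of $Z_j$ of order $l\le3$ are $O(\varepsilon_1j^{-2}2^{-j(2+\nu-l)})$, and its Hessian has Hölder constant $O(\varepsilon_1j^{-2})$. Fix $\varepsilon_1>0$ so small that, for all coefficients, every sum of layers is admissible, has a Hessian with Hölder constant at most $\varepsilon$, and

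$$\sum_{i\ge j}\sup\|\nabla Z_i\|\le\varepsilon2^{-j}\qquad(j\ge1).\tag{3.8}$$

In (3.5), take $c_1=1$, $c_{m+1}=\nu$ and all other $c_i=0$. Then $t=\tau(m,\nu)$. It remains to prove (3.6).

Fix $k$. Let $j$ be the least positive integer for which $r=2^{-j}$ satisfies $5\sqrt d\,r\le\delta_{k-m-1}$. Then

$$r>\frac{\delta_{k-m-1}}{10\sqrt d},\qquad j\le CAt^k.\tag{3.9}$$

Put $Z_{<j}=\sum_{i<j}Z_i$, and let $\mu$ be a lattice point nearest to $u^{Z_{<j}}/r$, with ties broken by a fixed rule. It depends only on the layers before $j$. By (3.2) and (3.8),

$$\|u^*/r-\mu\|\le1+\sqrt d/2<2\sqrt d.$$

Hence $\chi(u/r-\mu)=1$ near $u^*$, and every point of its support $T$ is at distance less than $5\sqrt d\,r$ from $u^*$. On $E_k$, no point $p_i$ with $i\le k-m-1$ lies in $T$, since $\|p_i-u^*\|\ge\delta_i\ge\delta_{k-m-1}$.

Condition on the earlier layers, and then on all remaining polynomials except $P_{j,\mu}$. We are now in the setting of Lemma 3.2 with $N=(d+1)(d+2)/2$.

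To include $k=0$, put $\ell_{-1}(u)=u_1+2$, so that $|\ell_{-1}(u^*)|\ge1=\delta_{-1}$. Define

$$q=\begin{cases}\ell_{k-1}^2,&\text{if }d=1,\ k\ge1\text{ and }p_{k-1}\in T,\\ \ell_k\ell_{k-1},&\text{otherwise.}\end{cases}$$

If $T$ contains some $p_i$ with $i\le k-m-1$, set $v=0$. Otherwise, let $v$ be the coefficient vector of $z\mapsto r^{-2}q(r(z+\mu))$, so that

$$\psi(u)=\varepsilon_1j^{-2}r^\nu\chi(u/r-\mu)q(u).$$

This function vanishes with its gradient at every earlier query. That is clear for queries outside $T$. For queries in $T$, both factors of $q$ vanish by (3.3).

On $E_k$, let $L=|\ell_{k-1}(u^*)|\ge\delta_{k-1}$. We have $|\ell_k(u^*)|<\delta_k\le Cr$, and in the first case of the definition of $q$ we also have $L\le5r$. In both cases,

$$0<\|v\|\le C(1+L/r).$$

Differentiating $q$ gives $\nabla\psi(u^*)=\beta(w_k+w')$ with

$$|\beta|\ge\varepsilon_1j^{-2}r^\nu L,\qquad\|w'\|\le\delta_k/\delta_{k-1}\le e^{-A}.$$

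By (3.9),

$$\frac{|\beta|}{\|v\|}\ge\frac{r^\nu\min\{L,r\}}{Cj^2}\ge\frac{\delta_{k-1}\delta_{k-m-1}^{\nu}}{CA^2t^{2k}}.$$

For large $A$, Lemma 3.2 and (3.5) now yield

$$\mathbb P(E_k)\le CA^2t^{2k}e^{-A(k+1)^{d+1}}.$$

This implies (3.6), and Lemma 3.3 completes the proof. □

### 3.2 Real analytic concave parts

Cutoff functions are unavailable in the analytic class. For scalar equations, one hides a perturbation by giving it zeros at all earlier nodes, as in [4]. In several variables we use products of the functions $\ell_i$, each of which accounts for $d$ nodes at once. Set

$$\omega_1=1+\sqrt2,\qquad\omega_d=\tau(d-1,2)\quad(d\ge2).$$

**Theorem 3.5.** *Let $\bar x$ be regular with coupling dimension $d$. For every sufficiently small $\varepsilon$, there is a random admissible $Z$, extending to an entire function, such that every method almost surely satisfies (3.7) with $t=\omega_d$.*

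*Proof.* Let $P_j$ have degree at most $j$, with all coefficients independent and uniform on $[-1,1]$. Define

$$Z(u)=\varepsilon_1e^{-u^Tu}\sum_{j\ge1}e^{-j^2}P_j(u).$$

The series converges locally uniformly on $\mathbb C^d$. On $\mathbb R^d$, the function $e^{-u^Tu}P_j(u)$ and its first two derivatives are bounded by $(Cj)^{Cj}$. Thus every realization is admissible if $\varepsilon_1$ is small.

Fix $k$ and condition on all polynomials except $P_{2k+1}$. Lemma 3.2 applies with $N\le(2k+2)^d$. The coefficient vector $v$ of a polynomial $q$ of degree at most $2k+1$ corresponds to

$$\psi(u)=\varepsilon_1e^{-(2k+1)^2}e^{-u^Tu}q(u).$$

Let $\mathcal J$ list, with multiplicity, the nonnegative terms of the two progressions

$$k-d,\ k-2d,\ \dots\qquad\text{and}\qquad k-1,\ k-1-d,\ \dots,$$

and take

$$q=\ell_k\prod_{i\in\mathcal J}\ell_i.\tag{3.10}$$

Its degree is at most $2k+1$. For $0\le l<k$, the interval $[l,l+d-1]$ contains one term of $k,k-d,\dots$ and one term of $k-1,k-1-d,\dots$. By (3.3), two factors of $q$ vanish at $p_l$. Hence $\psi(p_l)=0$ and $\nabla\psi(p_l)=0$.

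On $E_k$, we have $\nabla\psi(u^*)=\beta(w_k+w')$, where

$$\beta=\varepsilon_1e^{-(2k+1)^2-\|u^*\|^2}\prod_{i\in\mathcal J}\ell_i(u^*),\qquad w'=\ell_k(u^*)\Big(\sum_{i\in\mathcal J}\frac{w_i}{\ell_i(u^*)}-2u^*\Big).$$

For large $A$, uniformly in $k$,

$$\|w'\|\le(2k+2)\delta_k/\delta_{k-1}\le1/(2\kappa^2).$$

The sum of the absolute coefficients of a polynomial is submultiplicative. For $\ell_i$ this sum is at most $\sqrt d+1+|\ell_i(u^*)|$. Consequently,

$$\frac{|\beta|}{\|v\|}\ge e^{-C(k+1)^2}\prod_{i\in\mathcal J}\min\{1,|\ell_i(u^*)|\}.\tag{3.11}$$

First let $d\ge2$. In (3.5), take $c_i=1$ when $i\equiv0$ or $1\pmod d$, and $c_i=0$ otherwise. Then

$$\sum_{i\ge1}c_it^{-i}=\frac{t^{d-1}+1}{t^d-1},$$

which equals $1$ at $t=\omega_d$. On $E_k$, the product in (3.11) is at least $\prod_i\delta_{k-i}^{c_i}$. Lemma 3.2 gives (3.6).

Now let $d=1$. Take $c_1=1$ and $c_i=2$ for $i\ge2$, so that $t=1+\sqrt2$. For $a_k=\log(1/\delta_k)$, subtracting consecutive recurrences gives

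$$a_k-2a_{k-1}=a_{k-2}+A(2k+1)>0\qquad(k\ge0).$$

Thus $\delta_k\le\delta_{k-1}^2$. For $k=0$, (3.11) already gives (3.6).

For $k\ge1$, let $L_1\le\dots\le L_k$ be the distances from $u^*$ to $p_0,\dots,p_{k-1}$. Among the $i$ nearest points, one has index at most $k-i$. Hence $L_i\ge\delta_{k-i}$ on $E_k$. We split $E_k$ into two events and show that on each, a suitable $q$ gives

$$\frac{|\beta|}{\|v\|}\ge e^{-C(k+1)^2}\delta_{k-1}\prod_{i=2}^k\delta_{k-i}^2.\tag{3.12}$$

On the event $L_1\ge\delta_{k-2}/(4k)$, use (3.10). Every index below $k$ occurs twice in $\mathcal J$. So (3.12) follows from (3.11) and $\delta_{k-2}^2\ge\delta_{k-1}$.

On the event $L_1<\delta_{k-2}/(4k)$, use $q=\prod_{i<k}\ell_i^2$, which also has double zeros at all earlier queries. Here $L_1<1/4$ and $L_i>4kL_1$ for $i\ge2$. Therefore

$$\left|\frac{\psi'(u^*)}{\psi(u^*)}\right|=2\left|\sum_{i<k}\frac1{u^*-p_i}-u^*\right|\ge\frac1{L_1}.$$

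The coefficient estimate used for (3.11) gives

$$|\psi(u^*)|/\|v\|\ge e^{-C(k+1)^2}\prod_{i=1}^k\min\{1,L_i\}^2.$$

These two inequalities prove (3.12), with $w'=0$.

Applying Lemma 3.2 to each event gives (3.6) for $d=1$ as well. Lemma 3.3 completes the proof. □

### 3.3 Comparison of the bounds

The lower bounds apply even when the critical point is unique. Let $I$ be a block of size $d$, with indicator vector $\mathbf 1_I$, and take

$$f(x)=\tfrac12\|x-2\cdot\mathbf 1_I\|^2,\qquad\lambda=1,\qquad g_2=0.\tag{3.13}$$

Then $\bar x=\mathbf 1_I$ is regular, and $F^Z$ is strongly convex for $\varepsilon<1/2$. Let $\mathcal N(\rho)$ be the number of calls after which a method first reports a point within distance $\rho$ of $x^Z$.

**Corollary 3.6.** *Perturb (3.13) as in Theorem 3.4. Every method almost surely satisfies*

$$\liminf_{\rho\downarrow0}\frac{\mathcal N(\rho)}{\log\log(1/\rho)}\ge\frac1{\log\tau(\max\{d-1,1\},\nu)}.$$

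*Algorithm 1, started sufficiently near $x^Z$, satisfies*

$$\limsup_{\rho\downarrow0}\frac{\mathcal N(\rho)}{\log\log(1/\rho)}\le\frac1{\log\tau(d,\nu)}.$$

*The two constants agree for $d=1$ and differ by a factor at most $d/(d-1)$ for $d\ge2$.*

*With the analytic perturbation of Theorem 3.5, the corresponding constants are $1/\log\omega_d$ and $1/\log\tau(d,1)$. For fixed $\nu$, all four constants are $(1+o(1))d/\log d$ as $d\to\infty$.*

*Proof.* The bounds follow from Theorems 2.4, 3.4 and 3.5.

Write $\tau_m=\tau(m,\nu)$ for any fixed $\nu>0$. This sequence decreases to $1$, so $\tau_m^m=\nu/(\tau_m-1)$ increases. Thus $(d-1)\log\tau_{d-1}\le d\log\tau_d$, which gives the stated factor.

With $s=m\log\tau_m$, the defining equation gives $se^s=\nu m(1+o(1))$. Hence

$$\tau(m,\nu)=1+\frac{\log m-\log\log m+\log\nu+o(1)}{m},$$

which proves the last assertion. □

**Table 1:** Orders per linearization, rounded to three decimals

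| $d$ | Attained, Lipschitz Hessians | Limit, Lipschitz Hessians | Attained, analytic | Limit, analytic |
|---|---|---|---|---|
| 1 | 1.618 | 1.618 | 2.414 | 2.414 |
| 2 | 1.466 | 1.618 | 1.466 | 2.000 |
| 3 | 1.380 | 1.466 | 1.380 | 1.696 |
| 10 | 1.184 | 1.197 | 1.184 | 1.256 |
| 100 | 1.034 | 1.035 | 1.034 | 1.040 |

**Remark 3.7.** The almost sure bounds hold simultaneously for any countable family of methods. In particular, they hold for one algorithm started at every rational point, however close to $x^Z$. They concern a concave part known only through calls. If a formula for $g_2$ is available, as it is for the standard separable regularizers, a method can leave this model and use second derivatives.

## 4 Conclusion

At a regular point with Hölder continuous Hessians, linearizations of the concave part contain enough information for superlinear convergence. The possible gain decreases with the coupling dimension $d$. For $d=1$, the best order is $(1+\sqrt{1+4\nu})/2$ for $\nu$-Hölder Hessians and $1+\sqrt2$ for analytic terms. For large $d$, it is $1+(\log d-\log\log d+O(1))/d$ in both classes. The limitation anticipated in [20] therefore holds in a precise sense: no method based on these linearizations can guarantee an order above one that is independent of $d$.

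The exact order for a fixed $d\ge2$ remains undetermined within the bounds above. Our algorithms are local and were designed to show which orders are attainable. We have not studied their behavior in finite precision.
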